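\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\def\A{{\mathbf A}}\def\B{{\mathbf B}}\def\G{{\mathbf G}}\def\bH{{\mathbf H}}
\def\I{{\mathbf I}}\def\M{{\mathbf M}}\def\R{{\mathbf R}}\def\bS{{\mathbf S}}
\def\W{{\mathbf W}}\def\Y{{\mathbf Y}}\def\bE{{\mathbf E}}\def\bO{{\mathbf O}}
\def\bP{{\mathbf P}}
\def\Om{{\mathbf\Omega}}\def\Th{{\mathbf\Theta}}\def\Si{{\mathbf\Sigma}}
\def\La{{\mathbf\Lambda}}\def\De{{\mathbf\Delta}}
\def\x{{\boldsymbol x}}\def\y{{\boldsymbol y}}\def\z{{\boldsymbol z}}
\def\bu{{\boldsymbol u}}\def\bv{{\boldsymbol v}}
\def\bmu{{\boldsymbol\mu}}\def\bnu{{\boldsymbol\nu}}
\def\T{{\mathcal T}}\def\E{\mathbb E}\def\pr{\mathbb P}\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator*{\med}{med}
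\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Minimax Rates for the Tensor Elliptical Graphical Model under Adversarial Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a sparse mode-wise precision matrix from $n$ elliptical tensors with unknown centre and arbitrary radial law, when an adversary may replace a fraction $\eps$ of them. Let each tensor have $p^*$ entries, and let the target have dimension $p_k$, unit Frobenius norm and $s_k$ nonzero off-diagonal entries. Under bounded condition numbers, we show that the minimax Frobenius error has exact order
\[
\sqrt{\frac{p_k+s_k\log(ep_k^2/s_k)}{np^*}}+\frac{\eps}{\sqrt{p^*}},
\]
truncated at one, whenever $np^*\ge p_k\log^2p_k$. Already for $\eps=0$, this lowers the stochastic term in the bound of Liu et al.\ (2025) by a factor $\sqrt{p_k}$ and removes its approximation term. The optimal estimator is a tournament of sign tests and takes exponential time. A single convex program attains the same rate with up to $\sqrt n$ outliers. For more outliers we give another polynomial-time estimator. When $s_k$ is a fixed multiple of $p_k$ and $n\le p_k^2$, a low-degree lower bound matches its error up to logarithms.
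\end{abstract}

\section{Introduction}

Brain recordings, multi-tissue gene expression and economic panels all produce observations that are arrays. A tensor graphical model assigns a sparse precision matrix to each mode of the array and combines these matrices by a Kronecker product. Every fibre along a mode then carries information about that mode, so a few tensors can suffice for accurate estimation.

The theory is best developed for normal data. \citet{lyu} analyse a cyclic estimator and \citet{min} a separate one. For matrix data, \citet{sun} bound the normalized error of a local penalized likelihood optimizer by $\{\sum_j(p_j+s_j)\log p_j/(np^*)\}^{1/2}$. \citet{franks} and \citet{he} treat the maximum likelihood estimator without sparsity. To allow heavy tails, \citet{liu} passed to tensor elliptical laws and applied the graphical lasso to averaged spatial signs; see also \citet[Section 3.8]{feng}. Their main theorem assumes bounded eigenvalues, bounded matrix $L_1$ norms and $s_k=O(p_k)$, and it is proved for a known centre. For a target with $\|\Om_k^*\|_F=1$ it states that
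\begin{equation}\label{eq:old}
\|\hat\Om_k-\Om_k^*\|_F=O_p\left(\sqrt{\frac{(p_k+s_k)p_k\log p_k}{np^*}}\right)+O\left(\frac{\sqrt{p_k+s_k}}{p_k}\right).
\end{equation}

This result leaves three gaps. The first term is the usual rate for a precision matrix with eigenvalues of order one, and it is too large for a target of unit norm. The second term is at least $p_k^{-1/2}$, however much data is available. Finally, spatial signs limit the length of an outlier but not the effect of its direction. We show below that a few corrupted tensors can cancel the gain from having many fibres.

Contamination has mainly been studied for vectors. \citet{cgr18} obtain operator-norm minimax rates for scatter matrices, and \citet{ozm} study constrained covariance classes. \citet{novikov} estimates unstructured scatter matrices in polynomial time from spatial signs, under dimension conditions that make their bias negligible. For discrete distributions, \citet{qiao} found that corrupting whole batches of $m$ independent draws costs only $\eps/\sqrt m$. A tensor resembles a batch, but its fibres are correlated in an unknown way and share a radial variable that may have no moments. To our knowledge, the minimax rate of the contaminated tensor graphical model has not been determined, even under normality. We make two contributions.
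\begin{itemize}
\item[(i)] We determine this rate up to constants (Theorems \ref{thm:upper} and \ref{thm:lower}). The upper bound holds for all $n\ge2$ and all $s_k$. It needs no known centre, no $L_1$ condition and no sparsity in the other modes. The main new tool is a sign test between two shapes that is exactly fair at their midpoint, whatever the radial law and the other modes are.
\item[(ii)] We describe what can be achieved efficiently. A graphical lasso applied to entrywise medians is minimax with up to $\sqrt n$ outliers, and in particular in the setting of \eqref{eq:old} (Theorem \ref{thm:median}). Beyond $\sqrt n$ outliers we analyse a filter (Theorem \ref{thm:filter}) and prove a corresponding limit for polynomial tests (Theorem \ref{thm:ld}).
\end{itemize}

Section 2 gives the model, the estimators and the theorems. Section 3 lists open questions, and the Appendix contains the proofs. We report no numerical experiments.

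\textbf{Notations:} For a matrix, $\|\cdot\|_F$ and $\|\cdot\|_2$ are the Frobenius and spectral norms, and $\langle\A,\B\rangle=\tr(\A^\top\B)$. The sum of the absolute entries is $\|\cdot\|_1$, and $\|\cdot\|_{1,\rm off}$ omits the diagonal. For a tensor $\T$, $[\T]_{(k)}$ is the mode-$k$ unfolding and $U(\T)=\T/\|\vect\T\|_2$ is the spatial sign, with $U(0)=0$. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the order $K$ and the condition number bound $\kappa$.

\section{Contaminated Tensor Elliptical Graphical Model}

We fix the sampling scheme in Section \ref{sec:model}, construct three estimators in Section \ref{sec:alg}, and state their guarantees and the lower bounds in Section \ref{sec:theory}.

\subsection{Model settings}\label{sec:model}

Let $n\ge2$ and $p^*=p_1\cdots p_K$. The clean tensors $\T_i^\circ\in\mathbb R^{p_1\times\cdots\times p_K}$ satisfy
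\[
\vect(\T_i^\circ)=\bmu+v_i(\Si_K^*\otimes\cdots\otimes\Si_1^*)^{1/2}\bu_i,\qquad i=1,\dots,n.
\]
The $\Si_j^*$ are positive definite, and the $\bu_i$ are independent and uniform on the unit sphere. The radial variables $v_i>0$ have an arbitrary joint law and are independent of the $\bu_i$. A possibly randomized adversary sees the parameters and the clean sample, and replaces at most $\eps n$ tensors by arbitrary ones. We observe the result $\T_1,\dots,\T_n$. The model of \citet{liu} is contained in the case $\eps=0$.

Fix a mode $k$ with $p_k\ge2$. The target is $\Om_k^*=(\Si_k^*)^{-1}/\|(\Si_k^*)^{-1}\|_F$. For a sparsity level $0\le s_k\le p_k(p_k-1)$, put
\[
m_k=p^*/p_k,\qquad r_k=p_k+s_k,\qquad D_k=p_k+s_k\log(ep_k^2/s_k),
\]
with $D_k=p_k$ if $s_k=0$. Note that $r_k\le D_k$.

\subsection{Algorithm}\label{sec:alg}

Each mode is handled separately, and a bound $\kappa$ on the condition numbers is an input. We remove the centre by taking differences, a standard device in scatter estimation \citep{dumbgen}. With $N=\lfloor n/2\rfloor$, define
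\[
\G_i=[U(\T_{2i}-\T_{2i-1})]_{(k)}[U(\T_{2i}-\T_{2i-1})]_{(k)}^\top,\qquad i=1,\dots,N.
\]

\paragraph{The sign tournament.}
Let $\mathcal F$ be the set of positive definite $p_k\times p_k$ matrices $\Th$ with $\|\Th\|_F^2=p_k$, condition number at most $\kappa$, and at most $s_k$ nonzero off-diagonal entries. For each pair of distinct members, fix an order $(\Th,\Th')$ and a spectral decomposition
\[
\Th^{-1/2}\Th'\Th^{-1/2}=\bO^\top\diag(e^{2\theta_a})\bO,\qquad\theta_1\ge\dots\ge\theta_{p_k}.
\]
Put $\B=\diag(e^{\theta_a/2})\bO\Th^{1/2}$ and
\begin{equation}\label{eq:vote}
T(\G)=\sum_{a=1}^{p_k}(\theta_a-\theta_{p_k+1-a})\,[\B\G\B^\top]_{aa}.
\end{equation}
We say that $\G$ votes for $\Th$ if $T(\G)>0$, and for $\Th'$ if $T(\G)<0$. A candidate \emph{beats} the other if more than $N/2$ of the $\G_i$ vote for it.

\begin{algorithm}[ht]
\caption{Sign tournament for mode $k$}\label{alg:1}
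\begin{algorithmic}[1]
\STATE Fix a maximal subset $\mathcal N\subset\mathcal F$ whose pairwise Frobenius distances exceed $\delta=\{D_k/(Nm_k)\}^{1/2}$.
\STATE For $\Th\in\mathcal N$, let $\mathrm{rad}(\Th)$ be the largest distance from $\Th$ to a member of $\mathcal N$ that beats it, or $0$ if there is none.
\STATE Return $\hat\Om_k^{\rm T}=p_k^{-1/2}\hat\Th$, where $\hat\Th$ minimizes $\mathrm{rad}$ over $\mathcal N$.
\end{algorithmic}
\end{algorithm}

The selection rule is that of \citet{birge}, and \citet{cgr16} use tournaments under contamination. Signs of quadratic forms in spatial signs also underlie the shape depth of \citet{pvb}. The particular feature of \eqref{eq:vote} is that its coefficients come in opposite pairs. At the midpoint precision matrix $\B^\top\B$, the statistic is therefore exactly symmetric. If the coefficients merely summed to zero, its median would in general be nonzero and would depend on the other modes.

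\paragraph{Two polynomial-time estimators.}
Given a symmetric pilot matrix $\hat\bS_k$, define
\begin{equation}\label{eq:glasso}
\hat\Th=\argmin_{0\prec\Th\preceq\kappa\I}\left\{\langle\hat\bS_k,\Th\rangle-\log\det\Th+\lambda_k\|\Th\|_{1,\rm off}\right\},\qquad\hat\Om_k=\frac{\hat\Th}{\|\hat\Th\|_F}.
\end{equation}
Robust pilots for the graphical lasso appear in \citet{lohtan}, and the spectral constraint appears in \citet{lw}. As usual, we treat convex programs as solved exactly.

The \emph{median estimator} $\hat\Om_k^{\rm M}$ starts from
\[
\hat\rho_a=\Pi\left(\med_{i}\frac{[\G_i]_{aa}}{[\G_i]_{11}}\right),\qquad
\hat\phi_{ab}=\Pi\left(\med_{i}\frac{[\G_i]_{ab}}{[\G_i]_{aa}}\right)\quad(a<b).
\]
Here $\Pi$ projects onto $[-\kappa,\kappa]$, $\med$ is the $\lceil N/2\rceil$-th smallest value, and a ratio with zero denominator is set to zero. The pilot has entries $[\hat\bS_k]_{aa}=\hat\rho_a$ and $[\hat\bS_k]_{ab}=[\hat\bS_k]_{ba}=\hat\rho_a\hat\phi_{ab}$. For clean data both ratios are exactly median unbiased, so no approximation term arises.

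The \emph{filter estimator} $\hat\Om_k^{\rm F}$ uses the filtering method of \citet{dkk} with the sparse relaxation of \citet{bdls}. Let $\y_i=p_k\vect(\G_i)$, let $\sigma>0$ be a tuning parameter, and let
\[
\mathcal H=\{\bH\in\mathbb R^{p_k^2\times p_k^2}:\bH\succeq0,\ \tr\bH\le1,\ \|\bH\|_1\le r_k\}.
\]
Start from the weights $w_i=1/N$ and repeat two steps.
\begin{enumerate}
\item Set $\bar\y=\sum_iw_i\y_i/\sum_iw_i$. Find $\bH\in\mathcal H$ maximizing $Q(\bH)=\sum_iw_i\tau_i$, where $\tau_i=(\y_i-\bar\y)^\top\bH(\y_i-\bar\y)$.
\item If $Q(\bH)\le4\sigma^2$, stop and take the pilot with $\vect(\hat\bS_k)=\bar\y$. Otherwise multiply each $w_i$ by $1-\tau_i/\max_{j:w_j>0}\tau_j$.
\end{enumerate}
Every update sets a further weight to zero, so there are at most $N$ updates.

\subsection{Theoretical Results}\label{sec:theory}

We use two assumptions.

\begin{assumption}[Condition numbers]\label{ass:1}
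For a fixed $\kappa>1$, each of $\Si_1^*,\dots,\Si_K^*$ has condition number at most $\kappa$.
\end{assumption}

\begin{assumption}[Sparsity and contamination]\label{ass:2}
The matrix $\Om_k^*$ has at most $s_k$ nonzero off-diagonal entries, and $0\le\eps\le1/20$.
\end{assumption}

\begin{remark}
Assumption \ref{ass:1} is the scale-free form of the first assumption of \citet{liu}. Their bounds on matrix $L_1$ norms and their restriction $s_k=O(p_k)$ are not needed. We have not optimized the constant $1/20$.
\end{remark}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{ass:1} and \ref{ass:2}, for every $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
\|\hat\Om_k^{\rm T}-\Om_k^*\|_F\le C\left\{\sqrt{\frac{D_k+\log(1/\beta)}{np^*}}+\frac{\eps}{\sqrt{p^*}}\right\}.
\]
\end{theorem}

Algorithm \ref{alg:1} uses neither $\eps$ nor $\beta$. Contamination leaves the rate unchanged while $\eps\lesssim\sqrt{D_k/n}$, which allows a constant fraction of outliers when $n\lesssim D_k$. For example, take a $p\times p\times p$ tensor with $n\asymp s_k\asymp p$. The bound \eqref{eq:old} has order $p^{-1/2}$ for clean data. Theorem \ref{thm:upper} gives $p^{-3/2}\sqrt{\log p}$, even if five percent of the tensors are corrupted.

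Neither term can be improved.

\begin{theorem}\label{thm:lower}
Let $np^*\ge p_k\log^2p_k$ and $\eps\le1/20$. For every estimator $\hat\Om_k$, there are a tensor normal law satisfying Assumptions \ref{ass:1} and \ref{ass:2} and an adversary such that, with probability at least $1/4$,
\[
\|\hat\Om_k-\Om_k^*\|_F\ge c\min\left\{1,\ \sqrt{\frac{D_k}{np^*}}+\frac{\eps}{\sqrt{p^*}}\right\}.
\]
The law can be taken with $\bmu=0$ and $\Si_j^*=\I$ for $j\ne k$.
\end{theorem}

Thus knowing the centre, the radial law and the other modes can only improve the constant. The next result shows that the optimal rate is available in polynomial time when outliers are few.

\begin{theorem}\label{thm:median}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, and take
\[
\lambda_k=Am_k^{-1/2}\left\{\sqrt{\log(ep_k^2/r_k)/n}+\eps\right\}
\]
with $A\ge A_0(\kappa,K)$. Then, with $C$ depending also on $A$,
\[
\left(\E\|\hat\Om_k^{\rm M}-\Om_k^*\|_F^2\right)^{1/2}\le C\left\{\sqrt{\frac{D_k}{np^*}}+\eps\sqrt{\frac{r_k}{p^*}}\right\}.
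\]
\end{theorem}

Since $r_k\le D_k$, this is the minimax rate whenever $\eps n\le\sqrt n$. If also $s_k=O(p_k)$, one may take $\lambda_k$ to be a large multiple of $\{\log p_k/(nm_k)\}^{1/2}$, which involves neither $s_k$ nor $\eps$.

\begin{remark}
Averaged spatial signs do not have this robustness. Consider the estimator of \citet{liu} with known centre and initial matrices proportional to the identity. Let $\Si_k^*=\I$ and let $\eps n$ be a positive integer. Keep $(1-\eps)n$ tensors, and let $a$ index the largest diagonal entry of their contribution to the pilot. Replace each other tensor by the centre plus a tensor with one nonzero entry, whose $k$th index is $a$. Each observation contributes the same trace, so two diagonal entries of the pilot have ratio at least $1+\eps p_k$. The inverse of the graphical lasso solution has the same diagonal as the pilot. Hence $\hat\Om_k$ has condition number at least $1+\eps p_k$, and
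\[
\|\hat\Om_k-\Om_k^*\|_F\ge\frac1{\sqrt{p_k}}\cdot\frac{\eps p_k}{2+\eps p_k}
\]
for every penalty level, however large the other modes are.
\end{remark}

We now turn to more than $\sqrt n$ outliers.

\begin{theorem}\label{thm:filter}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, let $\beta\in(0,1)$ and put $\ell=\log(ep_k/\beta)$. With $A\ge A_0(\kappa,K)$, take
\[
\sigma^2=\frac A{m_k}\left(1+\frac{r_k\ell^{5/2}}{\sqrt n}\right),\qquad
\lambda_k=A\left(\frac{\ell^{3/2}}{\sqrt{nm_k}}+\sigma\sqrt{\frac{\eps}{r_k}}\right).
\]
Then with probability at least $1-\beta$, and with $C$ depending also on $A$,
\[
\|\hat\Om_k^{\rm F}-\Om_k^*\|_F\le C\left\{\ell^{3/2}\sqrt{\frac{r_k(1+\eps\sqrt n)}{np^*}}+\sqrt{\frac\eps{p^*}}+\frac1{p^*}\right\}.
\]
If $n\le p_k^2$, the first term dominates the other two.
\end{theorem}

The last term bounds the bias of averaged spatial signs. It is $1/p^*$, in place of the second term of \eqref{eq:old}, and agrees with the order known for vectors \citep{novikov}. The first term exceeds the clean rate by the factor $(1+\eps\sqrt n)^{1/2}$, up to logarithms. This factor is absent from Theorem \ref{thm:upper}, but low-degree polynomial tests cannot avoid it.

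\begin{theorem}\label{thm:ld}
Let $s_k\ge p_k$, $n^{-1/2}\le\eps\le1/20$ and $0<\gamma\le\gamma_0(\kappa)$, and let $L\ge2$ be an integer. Let $\mathbb Q_0$ be the law of $n$ independent standard normal tensors. There is a law $\mathbb Q_1$ with the following properties.
\begin{itemize}
\item[(a)] It is generated by drawing at random a tensor normal model that satisfies Assumptions \ref{ass:1} and \ref{ass:2}, sampling $n$ tensors, and replacing each independently with probability $\eps/2$. Every model drawn satisfies
\[
\|\Om_k^*-p_k^{-1/2}\I\|_F\ge\frac{\sqrt\gamma}{3L}\sqrt{\frac{p_k\,\eps\sqrt n}{np^*}}.
\]
\item[(b)] Every polynomial $f$ of degree at most $L$ in the data satisfies
\[
|\E_{\mathbb Q_1}f-\E_{\mathbb Q_0}f|\le C\gamma\,\{\mathrm{Var}_{\mathbb Q_0}(f)\}^{1/2}.
\]
\end{itemize}
\end{theorem}

Under $\mathbb Q_1$, at most $\eps n$ tensors are replaced, except with probability $e^{-\eps n/6}$. An estimator with error below half the separation in (a) would therefore distinguish the two laws. For $p_k\le s_k\lesssim p_k$, $n\le p_k^2$ and polylogarithmic $L$, this separation matches Theorem \ref{thm:filter} up to logarithms.

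Theorem \ref{thm:ld} is a statement about polynomials. Such bounds are commonly read as evidence of computational hardness \citep{kwb}, but they do not prove it, and the prediction can fail \citep{jia}. The construction adapts the moment cancellation that \citet{dks} used for sparse means.

\section{Conclusion}

Under bounded condition numbers, the contaminated tensor elliptical graphical model has minimax Frobenius rate $\sqrt{D_k/(np^*)}+\eps/\sqrt{p^*}$. Heavy tails and an unknown centre affect only the constant, and one convex program attains the rate with up to $\sqrt n$ outliers.

Two computational questions remain for larger numbers of outliers. Our upper and lower bounds do not match when $n\gg p_k^2$ or when $s_k$ is far from $p_k$. It would also be useful to replace Theorem \ref{thm:ld} by a reduction from a standard hard problem.

\section{Appendix}

We write $p,m,s,r,D,\lambda$ without the subscript $k$. Let $\G_i^\circ$ be the clean version of $\G_i$, and put $\eta=3\eps<1/6$. Since $N\ge n/3$, at most $\eta N$ indices have $\G_i\ne\G_i^\circ$. We often use the elementary bound
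\begin{equation}\label{eq:norm}
\left\|\frac{\A}{\|\A\|_F}-\frac{\A'}{\|\A'\|_F}\right\|_F\le\frac{2\|\A-\A'\|_F}{\|\A'\|_F}.
\end{equation}
The lemmas are collected in Section \ref{sec:lemmas}.

\subsection{Proof of Theorem \ref{thm:upper}}

Every member of $\mathcal F$ has its eigenvalues in $[1/\kappa,\kappa]$. Hence $e^{\theta_a}\in[1/\kappa,\kappa]$ in \eqref{eq:vote}.

\emph{Step 1: one comparison.} Take a pair $\Th,\Th'$ and suppose that one of them is proportional to $\Om_k^*$. Write $a'=p+1-a$ and $\alpha_a=\theta_a-\theta_{a'}$. We have
\[
\B\Th^{-1}\B^\top=\diag(e^{\theta_a}),\qquad\B(\Th')^{-1}\B^\top=\diag(e^{-\theta_a}).
\]
Reversing the rows of $\B$ and replacing $\theta_a$ by $-\theta_{a'}$ exchanges the two candidates and turns $T$ into $-T$. We may therefore assume that the true candidate is $\Th$.

Apply Lemma \ref{lem:rep} with $\La=\Th^{-1}$. A clean vote is determined by the sign of $T(\W)$, and $\B\x_j$ has independent coordinates $e^{\theta_a/2}z_{aj}$ with $z_{aj}\sim N(0,1)$. For $a\le p/2$, write $z_{aj}=(g_{aj}+h_{aj})/\sqrt2$ and $z_{a'j}=(g_{aj}-h_{aj})/\sqrt2$. The $g_{aj},h_{aj}$ are independent standard normal variables, and
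\begin{align*}
T(\W)&=\sum_{a\le p/2}\sum_j\psi_j\alpha_a\left\{\frac{e^{\theta_a}-e^{\theta_{a'}}}2(g_{aj}^2+h_{aj}^2)+(e^{\theta_a}+e^{\theta_{a'}})g_{aj}h_{aj}\right\}\\
&\ge\sum_{a\le p/2}\sum_j\psi_j(d_ag_{aj}^2+d_a'g_{aj}h_{aj}),
\end{align*}
where $d_a=\alpha_a^2/(2\kappa)$ and $d_a'=\alpha_a(e^{\theta_a}+e^{\theta_{a'}})$. These satisfy $d_a\le C$ and $(d_a')^2\le8\kappa^3d_a$.

Let $\bar\theta$ be a median of the $\theta_a$. For $a\le p/2$ we have $\theta_a\ge\bar\theta\ge\theta_{a'}$, so $\sum_{a\le p/2}\alpha_a^2\ge\sum_{a\le p}(\theta_a-\bar\theta)^2$. Moreover,
\[
\Th'-e^{2\bar\theta}\Th=\Th^{1/2}\bO^\top\diag(e^{2\theta_a}-e^{2\bar\theta})\bO\Th^{1/2}.
\]
Since $\|\Th\|_F=\|\Th'\|_F$, inequality \eqref{eq:norm} gives
\[
\|\Th-\Th'\|_F\le2\|\Th'-e^{2\bar\theta}\Th\|_F\le4\kappa^3\Big\{\sum_a(\theta_a-\bar\theta)^2\Big\}^{1/2}.
\]
Thus $\sum_{a\le p/2}d_a\ge c\|\Th-\Th'\|_F^2$. By Lemma \ref{lem:sign}, if $\sqrt m\|\Th-\Th'\|_F\ge C\eta$, then
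\begin{equation}\label{eq:one}
\pr\{\text{at least $(1/2-\eta)N$ of the $\G_i^\circ$ do not vote for $\Th$}\}\le e^{-cNm\|\Th-\Th'\|_F^2}.
\end{equation}
Outside this event, $\Th$ beats $\Th'$ whatever the adversary does.

\emph{Step 2: a true parameter in the net.} Let $\Th^*=\sqrt p\,\Om_k^*\in\mathcal F$, and choose $\Th_0\in\mathcal N$ with $\|\Th_0-\Th^*\|_F\le\delta$. Let $\pr_0$ be the law obtained on replacing $\Si_k^*$ by $\Th_0^{-1}$.

Fixing the support, we cover $\mathcal F$ by
\[
\binom{p(p-1)/2}{\lfloor s/2\rfloor}\le e^D
\]
linear spaces of dimension at most $D$. By comparison of volumes in each space, at most $e^D(2j+1)^D\le e^{3jD}$ points of $\mathcal N$ lie within distance $j\delta$ of $\Th_0$, for $j\ge1$.

For a large constant $C_*$, put
\[
J=\left\lceil C_*\left\{1+\sqrt{\log(1/\beta)/D}+\eta\sqrt{N/D}\right\}\right\rceil.
\]
Then $J\delta\sqrt m\ge C_*\eta$. Let $\mathcal E$ be the union of the events in \eqref{eq:one} for $\Th=\Th_0$ and all $\Th'\in\mathcal N$ farther than $J\delta$ from $\Th_0$. Summing over shells and using $Nm\delta^2=D$, we get
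\[
\pr_0(\mathcal E)\le\sum_{j\ge J}e^{3(j+1)D-cj^2D}\le e^{-c'J^2D}.
\]
Outside $\mathcal E$, the point $\Th_0$ beats every point farther than $J\delta$ from it. Each such point has $\mathrm{rad}>J\delta$. Two points cannot beat each other, so $\mathrm{rad}(\Th_0)\le J\delta$. Hence $\|\hat\Th-\Th_0\|_F\le J\delta$ outside $\mathcal E$.

\emph{Step 3: the actual parameter.} The event $\mathcal E$ depends only on the $\G_i^\circ$. By Lemma \ref{lem:rep}, their laws under $\pr$ and $\pr_0$ are images, under the same map, of $Nm$ independent normal vectors with precision $\Th^*$ and $\Th_0$ respectively. Lemma \ref{lem:change} gives
\[
\pr(\mathcal E)\le\exp(-cJ^2D+CNm\delta^2)=\exp(-cJ^2D+CD)\le\beta
\]
when $C_*$ is large. Outside $\mathcal E$ we have $\|\hat\Om_k^{\rm T}-\Om_k^*\|_F\le(J+1)\delta/\sqrt p$. This is the stated bound, because $mp=p^*$ and $N\ge n/3$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

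Use centred tensor normal laws with $\Si_j^*=\I$ for $j\ne k$ and $(\Si_k^*)^{-1}=\I+\M$. Here $\M$ is symmetric and traceless, with $\|\M\|_2\le\min\{1/2,(\kappa-1)/(\kappa+1)\}$. One tensor consists of $m$ independent normal vectors. The Kullback--Leibler divergence between its laws under $\M$ and $\M'$ is therefore at most $Cm\|\M-\M'\|_F^2$.

Let $\Om_\M$ be the normalized target. Then $\I+\M=p\Om_\M/\tr\Om_\M$ and $\tr\Om_\M\ge2\sqrt p/3$. Together with $|\tr\A|\le\sqrt p\|\A\|_F$, this yields
\begin{equation}\label{eq:sep}
\|\Om_\M-\Om_{\M'}\|_F\ge\|\M-\M'\|_F/(4\sqrt p).
\end{equation}
We prove three lower bounds. Their maximum has the order claimed.

\emph{Contamination.} Take $\M=0$ and $\M'=c\eps m^{-1/2}\diag(1,-1,0,\dots,0)$. For small $c$, Pinsker's inequality bounds the total variation distance for one tensor by $\eps/4$. Couple the two samples optimally, tensor by tensor. By Markov's inequality, they differ in at most $\eps n$ places with probability at least $3/4$.

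Under $\M'$, the adversary draws the coupled sample and substitutes it whenever the budget allows. Under $\M$, it does nothing. The two observed samples then agree with probability at least $3/4$. By \eqref{eq:sep}, under one of the two laws the error is at least $c\eps/\sqrt{p^*}$ with probability at least $3/8$.

\emph{Diagonal entries.} Take $\M=c_1(nm)^{-1/2}\diag(\omega,-\omega)$ with $\omega\in\{\pm1\}^{\lfloor p/2\rfloor}$, adding a zero if $p$ is odd. The divergences for the whole sample are at most $Cc_1^2p$. For large $p$, the Varshamov--Gilbert bound supplies $e^{cp}$ sign vectors at mutual Hamming distance at least $cp$. For small $c_1$, Fano's inequality and \eqref{eq:sep} give the lower bound $c(nm)^{-1/2}=c\sqrt{p/(np^*)}$. For bounded $p$, a two-point comparison gives the same order.

\emph{Off-diagonal entries.} We may assume that $s$ exceeds a large constant, since otherwise $D\le Cp$. Put $\pi=2^{-10}s/p^2$ and $h=\pi p(p-1)/2$, so that $2^{-12}s\le h\le2^{-11}s$. Let $\B$ be symmetric with zero diagonal. Let its upper entries be independent, equal to $\pm1$ with probability $\pi/2$ each and to zero otherwise.

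\citet[Corollary 3.12]{bvh} show that a symmetric $p\times p$ matrix with independent, symmetrically distributed upper entries bounded by one satisfies
\[
\pr\Big\{\|\B\|_2\ge3\max_a\Big(\sum_b\E B_{ab}^2\Big)^{1/2}+t\Big\}\le pe^{-ct^2},\qquad t\ge0.
\]
Let $\mathcal B$ consist of the realizations that have between $h/2$ and $2h$ nonzero upper entries and satisfy $\|\B\|_2^2\le C(s/p+\log p)$. The last display and Chebyshev's inequality give $\pr(\B\in\mathcal B)\ge1/2$.

Take a maximal subset $\mathcal B_0\subset\mathcal B$ whose members differ pairwise in at least $h/4$ upper entries. Every member of $\mathcal B$ agrees with some $\B_0\in\mathcal B_0$ in at least $h/4$ of the nonzero upper entries of $\B_0$. For a fixed $\B_0$, such agreement has probability at most $2^{2h}\pi^{h/4}=\{s/(4p^2)\}^{h/4}$. Therefore $\log|\mathcal B_0|\ge cs\log(ep^2/s)$.

Now take $\M=\zeta\B$ for $\B\in\mathcal B_0$, where
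\[
\zeta^2=c_1\min\left\{\frac{\log(ep^2/s)}{nm},\ \frac ps\right\}.
\]
Each $\M$ has at most $4h\le s$ nonzero entries. Also $\|\M\|_2^2\le Cc_1$, because $nm\ge\log^2p$. The divergences for the whole sample are at most $Cc_1s\log(ep^2/s)$, and the matrices are $c\zeta\sqrt s$ apart. For small $c_1$, Fano's inequality and \eqref{eq:sep} give the lower bound
\[
c\min\left\{1,\sqrt{s\log(ep^2/s)/(np^*)}\right\}.
\]
This is the last of the three bounds. \qed

\subsection{Proof of Theorem \ref{thm:median}}

Use Lemma \ref{lem:rep} with $\La=\Si_k^*/[\Si_k^*]_{11}$, whose eigenvalues lie in $[1/\kappa,\kappa]$. Put $\phi_{ab}=\Lambda_{ab}/\Lambda_{aa}$. Both $\phi_{ab}$ and $\Lambda_{aa}$ lie in $[-\kappa,\kappa]$. Fix $0<t\le2\kappa$.

For the slope, write $x_{ja}=\Lambda_{aa}^{1/2}g_j$ and $x_{jb}=\Lambda_{aa}^{1/2}(\phi_{ab}g_j+\tau h_j)$. Here $g_j,h_j$ are independent standard normal variables and $\tau^2\le\kappa$. The event $\pm(W_{ab}/W_{aa}-\phi_{ab})\ge t$ is the event
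\[
\sum_j\psi_j(t^2g_j^2\mp t\tau g_jh_j)\le0.
\]

For the variance ratio, put $y_j=x_{ja}/\Lambda_{aa}^{1/2}$ and $y_j'=\pm x_{j1}$, with the sign chosen so that their correlation $\varrho$ is nonnegative. Write $y_j+y_j'=\sqrt{2(1+\varrho)}\,g_j$ and $y_j-y_j'=\sqrt{2(1-\varrho)}\,h_j$, with new independent standard normal variables. Then
\[
y_j^2-(y_j')^2=2\sqrt{1-\varrho^2}\,g_jh_j,\qquad y_j^2+(y_j')^2\ge g_j^2.
\]
Let $R=\sum_j\psi_jy_j^2/\sum_j\psi_j(y_j')^2$. The event $\pm(W_{aa}/W_{11}-\Lambda_{aa})\ge t$ implies $\pm(R-1)\ge t/\kappa$. This in turn implies $\pm(R-1)/(R+1)\ge t'$ with $t'=t/(4\kappa)$, and hence
\[
\sum_j\psi_j\left\{(t')^2g_j^2\mp2t'\sqrt{1-\varrho^2}\,g_jh_j\right\}\le0.
\]

Lemma \ref{lem:sign} applies in both cases. If an observed median deviates by $t$ in one direction, then so do at least $(1/2-\eta)N$ clean ratios. The projection $\Pi$ does not increase the error and caps it at $2\kappa$. It follows that $\bE=\hat\bS_k-\La$ satisfies, for all $a,b$,
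\[
\pr(|E_{ab}|>t)\le4e^{-cnmt^2}\qquad\text{for all }t\ge C\eps/\sqrt m.
\]
Integrating this tail gives, for large $A_0$,
\[
\E E_{aa}^2\le\frac Cm\left(\frac1n+\eps^2\right),\qquad
\E(|E_{ab}|-\lambda)_+^2\le\frac{Ce^{-cnm\lambda^2}}{nm}\le\frac{Cr}{p^2nm}.
\]
By Lemma \ref{lem:glasso},
\[
\E\|\hat\Om_k^{\rm M}-\Om_k^*\|_F^2\le\frac Cp\left(\frac r{nm}+\frac{p\eps^2}m+s\lambda^2\right)\le\frac C{p^*}\left(\frac Dn+r\eps^2\right).
\]
The last step uses $r\le D$ and $s\log(ep^2/r)\le D$. \qed

\subsection{Proof of Theorem \ref{thm:filter}}

\emph{Step 1: moments and bias.} Use Lemma \ref{lem:rep} with $\La=p\Si_k^*/\tr\Si_k^*$, whose eigenvalues lie in $[1/\kappa,\kappa]$. Then $p\G_i^\circ$ has the law of $\Y=\W/R$, where $R=\tr\W/p$.

For symmetric $\A$, the variable $\langle\A,\W-\La\rangle$ is a centred Gaussian polynomial of degree two. Its variance is
\[
2\sum_j\psi_j^2\|\La^{1/2}\A\La^{1/2}\|_F^2\le C\|\A\|_F^2/m.
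\]
By hypercontractivity, its $L^q$ norm is at most $Cq\|\A\|_F/\sqrt m$ for $q\ge2$. The variable $R$ is a convex combination of independent $\chi_1^2$ variables with weights at most $C/p^*$. So $\mathrm{Var}(R)\le C/p^*$, and $\pr(R<1/2)\le e^{-cp^*}$ by Bernstein's inequality.

Let $\|\A\|_F=1$ and $\A'=\A-\langle\A,\La\rangle\I/p$. Then $\|\A'\|_F\le1+\kappa$ and
\[
\langle\A,\Y-\La\rangle=\langle\A',\W-\La\rangle/R.
\]
The left side is always at most $2p$ in absolute value. Splitting on the event $R\ge1/2$ gives
\begin{equation}\label{eq:mom}
\|\langle\A,\Y-\La\rangle\|_{L^q}\le Cq/\sqrt m+2pe^{-cpm/q}\le Cq/\sqrt m.
\end{equation}
Since $\E(R\Y)=\La$ and $\E R=1$, we have $\E\Y-\La=-\E\{(R-1)(\Y-\La)\}$. The Cauchy--Schwarz inequality in each direction $\A$ yields
\begin{equation}\label{eq:bias}
\|\E\Y-\La\|_F\le C(p^*m)^{-1/2}.
\end{equation}

\emph{Step 2: the clean sample.} Put $\bnu=\vect(\E\Y)$ and $\z_i=p\vect(\G_i^\circ)-\bnu$, and let $\bar\z$ be the average of the $\z_i$. By \eqref{eq:mom}, $\E\z_i\z_i^\top\preceq(C/m)\I$. Each coordinate of $\z_i$ has $L^q$ norm at most $Cq/\sqrt m$. Each centred product of two coordinates has $L^q$ norm at most $Cq^2/m$.

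By the Marcinkiewicz--Zygmund inequality, averaging $N$ independent centred copies multiplies these bounds by at most $C\sqrt{q/N}$. Apply Markov's inequality with $q=5\ell$ to these averages, of which there are at most $2p^4$. For large $A_0$, with probability at least $1-\beta$,
\begin{equation}\label{eq:good}
\max_a|\bar z_a|\le\frac{C\ell^{3/2}}{\sqrt{nm}},\qquad
\sup_{\bH\in\mathcal H}\frac1N\sum_i\z_i^\top\bH\z_i\le\frac Cm\left(1+\frac{r\ell^{5/2}}{\sqrt n}\right)\le\sigma^2.
\end{equation}
We work on this event.

\emph{Step 3: the filter.} Call $i$ good if $\G_i=\G_i^\circ$, and bad otherwise. We show by induction that the good indices never lose more total weight than the bad ones. If this holds at the current round, the good weight $w_g$ is at least $1-2\eta\ge2/3$.

Let $\bar\y_g$ be the weighted mean of the good points, and write $\|\y\|_\bH^2=\y^\top\bH\y$. We have $w_g(\bar\y_g-\bar\y)=-\sum_{\rm bad}w_i(\y_i-\bar\y)$, and the bad weight is at most $\eta$. By the Cauchy--Schwarz inequality,
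\begin{equation}\label{eq:shift}
w_g^2\|\bar\y_g-\bar\y\|_\bH^2\le\eta Q(\bH),\qquad\bH\in\mathcal H.
\end{equation}
A weighted mean minimizes the weighted sum of squares. So \eqref{eq:good} and \eqref{eq:shift} give
\[
\sum_{\rm good}w_i\tau_i=\sum_{\rm good}w_i\|\y_i-\bar\y_g\|_\bH^2+w_g\|\bar\y_g-\bar\y\|_\bH^2\le\sigma^2+Q(\bH)/4.
\]
An update occurs only if $Q(\bH)>4\sigma^2$, and then the right side is below $Q(\bH)/2$. The update thus removes less good weight than bad weight, which proves the induction step.

At termination, let $\bv$ be a unit vector with at most $r$ nonzero entries. Then $\bv\bv^\top\in\mathcal H$, and \eqref{eq:shift} gives $|\bv^\top(\bar\y_g-\bar\y)|\le3\sigma\sqrt\eta$. Also
\[
w_g(\bar\y_g-\bnu)=\bar\z-\sum_i\left(N^{-1}-w_i\mathbb I\{i\text{ good}\}\right)\z_i.
\]
The coefficients in this sum lie in $[0,1/N]$ and add up to at most $2\eta$. By \eqref{eq:good}, the inner product of the sum with $\bv$ is at most $\sigma\sqrt{2\eta}$ in absolute value. Therefore, for large $A_0$,
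\[
|\bv^\top(\bar\y-\bnu)|\le C\left\{\ell^{3/2}\sqrt{r/(nm)}+\sigma\sqrt\eps\right\}\le\lambda\sqrt r.
\]

\emph{Step 4: inversion.} Any $r$ entries of $\hat\bS_k-\E\Y$ thus have Euclidean norm at most $\lambda\sqrt r$. In particular, at most $r$ entries exceed $\lambda$ in absolute value. The diagonal has $p\le r$ entries. In the notation of Lemma \ref{lem:glasso}, we get $\|(\hat\bS_k-\E\Y)^{[\lambda]}\|_F\le2\lambda\sqrt r$. Soft thresholding is $1$-Lipschitz, so that lemma and \eqref{eq:bias} give
\[
\|\hat\Om_k^{\rm F}-\Om_k^*\|_F\le C\left(\lambda\sqrt{r/p}+1/p^*\right).
\]
Substituting $\lambda$ and $\sigma$ proves the bound. If $n\le p^2$, then $\sqrt n\le r$ and $n\le rp^*$, which proves the last assertion. \qed

\subsection{Proof of Theorem \ref{thm:ld}}

\emph{Construction.} Let $\bP$ be a uniformly random signed permutation matrix of size $\lfloor p/2\rfloor$. Put
\[
\M_\bP=\begin{pmatrix}0&\bP\\\bP^\top&0\end{pmatrix},\qquad\pi=\frac\eps2,\qquad\zeta^2=\frac{\gamma\eps}{L^2m\sqrt n},
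\]
adding a zero row and column if $p$ is odd. Let the $\xi_i$ be independent, equal to $1$ with probability $1-\pi$ and to $-(1-\pi)/\pi$ otherwise. Given $\bP$ and the $\xi_i$, all mode-$k$ fibres are independent, and those of $\T_i$ have law $N(0,\I+\zeta\xi_i\M_\bP)$. This defines $\mathbb Q_1$. The tensors with $\xi_i\ne1$ are the replaced ones.

We have $|\zeta\xi_i|\le\zeta/\pi\le\sqrt\gamma$. Take $\gamma_0\le1/16$ so small that $(1+\sqrt{\gamma_0})/(1-\sqrt{\gamma_0})\le\kappa$. The clean precision matrix $(\I+\zeta\M_\bP)^{-1}$ then satisfies Assumption \ref{ass:1} and has Frobenius norm at most $2\sqrt p$. It has $2\lfloor p/2\rfloor\in[2p/3,p]$ nonzero off-diagonal entries, each at least $\zeta$ in absolute value. Hence $\|\Om_k^*-p^{-1/2}\I\|_F\ge\zeta/3$, which proves (a).

\emph{Hermite expansion.} Let $\mathcal L=d\mathbb Q_1/d\mathbb Q_0$, and let $\mathcal L_j$ be its Hermite component of degree $j$ in $L^2(\mathbb Q_0)$. By the Cauchy--Schwarz inequality, (b) follows from $\sum_{j=1}^L\|\mathcal L_j\|^2\le C\gamma^2$.

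For symmetric $\A$ with $\|\A\|_2<1$, let $f_\A$ be the density of $N(0,\I+\A)$ with respect to $N(0,\I)$. A Gaussian integral gives $\E f_\A f_{\A'}=\det(\I-\A\A')^{-1/2}$ under $N(0,\I)$. The Ornstein--Uhlenbeck operator with correlation $\sqrt z$ maps $f_\A$ to $f_{z\A}$, and it multiplies the component of degree $j$ by $z^{j/2}$.

For an independent copy $\bP'$, the two nonzero diagonal blocks of $\M_\bP\M_{\bP'}$ both have the characteristic polynomial of $\R=\bP(\bP')^\top$. This $\R$ is again a uniform signed permutation matrix. With $\xi,\xi'$ independent copies of $\xi_1$, we obtain for $0\le z\le1$
\begin{equation}\label{eq:gen}
\sum_{j\ge0}z^{j/2}\|\mathcal L_j\|^2=\E_\R\left[\left\{\E_{\xi,\xi'}\det(\I-z\zeta^2\xi\xi'\R)^{-m}\right\}^n\right].
\end{equation}
In particular, the odd components vanish.

\emph{Bounding the coefficients.} Let $F$ be the number of points on cycles of length at most $L$ in the permutation underlying $\R$. Then $|\tr\R^j|\le F$ for $j\le L$. Expand
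\[
\det(\I-x\R)^{-m}=\exp\Big(m\sum_{j\ge1}x^j\tr(\R^j)/j\Big).
\]
For $j\le L$, the coefficient of $x^j$ is bounded in absolute value by that of $(1-x)^{-mF}$, and hence by $(mF)^j$.

We have $\E\xi=0$, and $|\E\xi^j|\le\eps\pi^{-j}$ for $j\ge2$. Put $b=m\zeta^2/\pi^2=4\gamma/(L^2\eps\sqrt n)$. The series in braces in \eqref{eq:gen} has constant term one and no linear term. For $2\le j\le L$, its $j$th coefficient is at most $\eps^2(bF)^j$ in absolute value. So $\mathcal L_2=0$. For $2\le t\le L$, using $n\eps^2\ge1$,
\[
\|\mathcal L_{2t}\|^2\le\E\{(bF)^t\}\sum_{1\le i\le t/2}\binom ni\binom{t-1}{i-1}\eps^{2i}\le(2b\eps\sqrt n)^t\,\E F^t=(8\gamma/L^2)^t\,\E F^t.
\]

Let $Z_l$ be the number of cycles of length $l$. Counting families of disjoint cycles gives $\E\prod_l\binom{Z_l}{j_l}\le\prod_l(l^{j_l}j_l!)^{-1}$. By the binomial theorem,
\[
\E e^{F/L}=\E\prod_{l\le L}\{1+(e^{l/L}-1)\}^{Z_l}\le\exp\Big(\sum_{l\le L}\frac{e^{l/L}-1}l\Big)\le e^2.
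\]
Thus $\E F^t\le e^2t!L^t\le e^2L^{2t}$ for $t\le L$. It follows that $\sum_{j=1}^L\|\mathcal L_j\|^2\le e^2\sum_{t\ge2}(8\gamma)^t\le C\gamma^2$. \qed

\subsection{Preliminary lemmas}\label{sec:lemmas}

\begin{lemma}[Gaussian representation]\label{lem:rep}
Let $\La$ be any positive multiple of $\Si_k^*$. The $\G_i^\circ$ are independent, and each has the law of $\W/\tr\W$, where
\[
\W=\sum_{j=1}^m\psi_j\x_j\x_j^\top,\qquad\x_1,\dots,\x_m\text{ independent }N(0,\La).
\]
The weights depend only on the other modes. They satisfy $\sum_j\psi_j=1$ and, under Assumption \ref{ass:1}, $0<\psi_j\le\kappa^{K-1}/m$.
\end{lemma}

\begin{proof}
Given the radial variables, the vectors $v_{2i}\bu_{2i}-v_{2i-1}\bu_{2i-1}$ are independent, rotation invariant and almost surely nonzero. Their directions are thus independent and uniform. Since $U$ ignores positive scale factors, we may replace these vectors by standard normal ones. The unfolded difference then becomes $(\Si_k^*)^{1/2}\mathbf Z\mathbf\Psi^{1/2}$. Here $\mathbf Z$ is a standard normal $p\times m$ matrix and $\mathbf\Psi$ is the Kronecker product of the other factors. Diagonalize $\mathbf\Psi$, and let the $\psi_j$ be the eigenvalues of $\mathbf\Psi/\tr\mathbf\Psi$. The upper bound holds because $\mathbf\Psi$ has condition number at most $\kappa^{K-1}$.
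\end{proof}

\begin{lemma}[Majority of signs]\label{lem:sign}
Let the $\psi_j$ be as in Lemma \ref{lem:rep}, and let $g_{aj},h_{aj}$ be independent standard normal variables. Take finitely many numbers with $0\le d_a\le C_0$ and $(d_a')^2\le C_0d_a$. Put $x=(m\sum_ad_a)^{1/2}$ and
\[
q=\pr\Big\{\sum_{a,j}\psi_j(d_ag_{aj}^2+d_a'g_{aj}h_{aj})\le0\Big\}.
\]
Consider $N$ independent events, each of probability at most $q$. If $0\le\eta\le1/6$ and $x\ge C\eta$, then the probability that at least $(1/2-\eta)N$ of them occur is at most $e^{-cNx^2}$. Here $c$ and $C$ also depend on $C_0$.
\end{lemma}

\begin{proof}
Assume $x>0$, and enlarge $C_0$ so that $m\psi_j\le C_0$. Let $V=m\sum_{a,j}\psi_jd_ag_{aj}^2$. Given the $g_{aj}$, the sum defining $q$ is normal with mean $V/m$ and variance at most $C_0^2V/m^2$. Hence $q\le\E\,\Phi(-\sqrt V/C_0)$, where $\Phi$ is the standard normal distribution function.

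Suppose first that $x\ge5C_0$. Using $\log(1+y)\ge y/2$ on $[0,1]$, we get
\[
q\le\E e^{-V/(2C_0^2)}=\prod_{a,j}(1+m\psi_jd_a/C_0^2)^{-1/2}\le e^{-x^2/(4C_0^2)}.
\]
The probability in question is then at most $2^Nq^{N/3}\le e^{-Nx^2/(24C_0^2)}$.

Suppose next that $x<5C_0$. We have $\E V=x^2$ and $\E V^2\le3x^4$. The Paley--Zygmund inequality gives $\pr(V\ge x^2/2)\ge1/12$, so
\[
q\le\frac12-\frac1{12}\left\{\Phi\left(\frac x{\sqrt2C_0}\right)-\frac12\right\}\le\frac12-c_1x.
\]
If $x\ge2\eta/c_1$, Hoeffding's inequality bounds the probability by $e^{-Nc_1^2x^2/2}$.
\end{proof}

\begin{lemma}[Change of measure]\label{lem:change}
Let $\Th$ and $\Th_0$ have eigenvalues in $[1/\kappa,\kappa]$. Let $P$ and $P_0$ be the laws of $M$ independent centred normal vectors with these precision matrices. Then every event $\mathcal E$ satisfies
\[
P(\mathcal E)\le P_0(\mathcal E)^c\exp(CM\|\Th-\Th_0\|_F^2).
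\]
\end{lemma}

\begin{proof}
Put $\omega=1/(2\kappa^2)$, $\De=\Th-\Th_0$ and $f(t)=\log\det(\Th+t\De)$. On $[-1,\omega]$ we have $\Th+t\De\succeq\I/(2\kappa)$, so $|f''|\le4\kappa^2\|\De\|_F^2$. A Gaussian integral gives
\[
\log\E_{P_0}(dP/dP_0)^{1+\omega}=\frac M2\{(1+\omega)f(0)-\omega f(-1)-f(\omega)\}.
\]
The constant and linear Taylor terms cancel, so this is at most $CM\|\De\|_F^2$. H\"older's inequality gives the claim with $c=\omega/(1+\omega)$.
\end{proof}

The last lemma is a form of the usual basic inequality. It allows some noise entries to exceed the penalty level, which is how one obtains the sharp logarithm for the lasso; compare \citet{blt}.

\begin{lemma}\label{lem:glasso}
Let $\La$ be a multiple of $\Si_k^*$ with eigenvalues in $[1/\kappa,\kappa]$, and let $\bE=\hat\bS_k-\La$. Write $\bE^{[\lambda]}$ for the matrix obtained by soft thresholding the off-diagonal entries of $\bE$ at level $\lambda$. Under Assumption \ref{ass:2}, program \eqref{eq:glasso} has a unique solution, and
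\[
\|\hat\Om_k-\Om_k^*\|_F\le4\kappa^3p^{-1/2}\left(\|\bE^{[\lambda]}\|_F+2\lambda\sqrt s\right).
\]
\end{lemma}

\begin{proof}
The feasible set is bounded, and the objective tends to infinity as $\det\Th\to0$. On this set $-\log\det$ is $\kappa^{-2}$-strongly convex. Hence the solution exists and is unique.

The matrix $\La^{-1}$ is feasible. Let $\mathbb S$ be its off-diagonal support, let $\mathbb S^c$ be the remaining off-diagonal positions, and put $\De=\hat\Th-\La^{-1}$. Comparing the objective at $\hat\Th$ and at $\La^{-1}$ gives
\[
\frac{\|\De\|_F^2}{2\kappa^2}\le-\langle\bE,\De\rangle+\lambda(\|\De_{\mathbb S}\|_1-\|\De_{\mathbb S^c}\|_1)\le\|\bE^{[\lambda]}\|_F\|\De\|_F+2\lambda\|\De_{\mathbb S}\|_1.
\]
The second step uses $|\langle\bE-\bE^{[\lambda]},\De\rangle|\le\lambda\|\De\|_{1,\rm off}$. Now apply $\|\De_{\mathbb S}\|_1\le\sqrt s\|\De\|_F$, followed by \eqref{eq:norm} with $\|\La^{-1}\|_F\ge\sqrt p/\kappa$.
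\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Balakrishnan et al.(2017)]{bdls}
Balakrishnan, S., Du, S. S., Li, J. and Singh, A. (2017). Computationally efficient robust sparse estimation in high dimensions. \emph{COLT}.

\bibitem[Bandeira and van Handel(2016)]{bvh}
Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44.

\bibitem[Bellec et al.(2018)]{blt}
Bellec, P. C., Lecu\'e, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.} 46.

\bibitem[Birg\'e(2006)]{birge}
Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42.

\bibitem[Chen et al.(2016)]{cgr16}
Chen, M., Gao, C. and Ren, Z. (2016). A general decision theory for Huber's $\epsilon$-contamination model. \emph{Electron. J. Stat.} 10.

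\bibitem[Chen et al.(2018)]{cgr18}
Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46.

\bibitem[Diakonikolas et al.(2019)]{dkk}
Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2019). Robust estimators in high dimensions without the computational intractability. \emph{SIAM J. Comput.} 48.

\bibitem[Diakonikolas et al.(2017)]{dks}
Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.

\bibitem[D\"umbgen(1998)]{dumbgen}
D\"umbgen, L. (1998). On Tyler's M-functional of scatter in high dimension. \emph{Ann. Inst. Statist. Math.} 50.

\bibitem[Feng(2026)]{feng}
Feng, L. (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.

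\bibitem[Franks et al.(2026)]{franks}
Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2026). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. \emph{Ann. Statist.} 54.

\bibitem[He and Cheng(2026)]{he}
He, H. and Cheng, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

\bibitem[Jia and Vijayaraghavan(2026)]{jia}
Jia, H. and Vijayaraghavan, A. (2026). Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

\bibitem[Kunisky et al.(2019)]{kwb}
Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

\bibitem[Liu et al.(2025)]{liu}
Liu, J., Lu, Z., Zhou, L., Feng, L. and Wang, Z. (2025). Tensor elliptical graphic model. arXiv:2508.00333.

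\bibitem[Loh and Tan(2018)]{lohtan}
Loh, P.-L. and Tan, X. L. (2018). High-dimensional robust precision matrix estimation: cellwise corruption under $\epsilon$-contamination. \emph{Electron. J. Stat.} 12.

\bibitem[Loh and Wainwright(2017)]{lw}
Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.} 45.

\bibitem[Lyu et al.(2020)]{lyu}
Lyu, X., Sun, W. W., Wang, Z., Liu, H., Yang, J. and Cheng, G. (2020). Tensor graphical model: non-convex optimization and statistical inference. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 42.

\bibitem[Min et al.(2022)]{min}
Min, K., Mai, Q. and Zhang, X. (2022). Fast and separable estimation in high-dimensional tensor Gaussian graphical models. \emph{J. Comput. Graph. Statist.} 31.

\bibitem[Novikov(2025)]{novikov}
Novikov, G. (2025). Nearly optimal robust covariance and scatter matrix estimation beyond Gaussians. arXiv:2502.06564.

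\bibitem[Ozminkowski et al.(2026)]{ozm}
Ozminkowski, S., Jiang, H. and Neykov, M. (2026). Statistical guarantees for covariance estimation with adversarial corruption under constraints. arXiv:2610.10840.

\bibitem[Paindaveine and Van Bever(2019)]{pvb}
Paindaveine, D. and Van Bever, G. (2019). Tyler shape depth. \emph{Biometrika} 106.

\bibitem[Qiao and Valiant(2018)]{qiao}
Qiao, M. and Valiant, G. (2018). Learning discrete distributions from untrusted batches. \emph{ITCS}.

\bibitem[Sun and Khare(2025)]{sun}
Sun, H. and Khare, K. (2025). High dimensional convergence rates for sparse precision estimators for matrix-variate data. arXiv:2507.01741.

\end{thebibliography}
\end{document}
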